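\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\thn}{\hat\theta_n}
\newcommand{\ths}{\hat\theta_n^*}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\noindent\underline{\it #1:}\ }
\newcommand{\qed}{\hspace*{\fill}Q.E.D.\medskip}

\title{Exact Conditions for the Almost Sure Validity of\\ Recycled Least Squares in Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine when the randomly weighted, or {\it recycled}, least squares estimator in a fixed design nonlinear regression reproduces the sampling distribution almost surely. Two series built from the leverages give a sufficient condition, which is also necessary unless the squared errors are constant. The errors need only a finite variance, the regression function may have kinks, and the information may grow at different rates in different directions. For the usual unbounded error laws, the condition says that the leverage of the newest observation times its squared error tends to zero almost surely.
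\end{abstract}

\noindent{\bf Keywords:} Bootstrap; Random Weights; Nonlinear Regression; Leverage; Strong Law.

\section{Introduction}

Inference in nonlinear regression rests on an approximation to the law of the least squares estimator (LSE), and resampling is a convenient way to produce one. We work with the fixed design model
\begin{equation}\label{model}
y_i=f_i(\theta_0)+\ep_i,\qquad i=1,2,\dots
\end{equation}
The $f_i$ are continuous on $\Theta\subset\R^p$, the point $\theta_0$ is interior, and the errors are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. Given random weights $w_1,\dots,w_n$, the LSE $\thn$ and its recycled version $\ths$ are measurable minimizers of
\[
Q_n(\theta)=\sum_{i=1}^n(y_i-f_i(\theta))^2
\quad\text{and}\quad
Q_n^*(\theta)=\sum_{i=1}^nw_i(y_i-f_i(\theta))^2 .
\]

Theorem 2 of Boukai and Zhang (2018) states that, for almost every data sequence, the conditional law of a standardized contrast of $\ths-\thn$ approaches the law of the same contrast of $\thn-\theta_0$. It requires information of order $n$, two derivatives, and bounded averages of the fourth powers of all first and second derivatives (their Assumption B).

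Exchangeable weights were studied for i.i.d.\ data by Mason and Newton (1992) and Pr{\ae}stgaard and Wellner (1993), with extensions to semiparametric estimators by Cheng and Huang (2010) and Lin and Han (2026). For fixed designs the closest general theory is that of Chatterjee and Bose (2005). They allow dependence and growing dimension, and give sufficient conditions for validity in probability for smooth estimating equations. Exact conditions are known for the almost sure bootstrap of an i.i.d.\ mean (Gin\'e and Zinn (1989)), and for validity in probability for sums of independent variables (Mammen (1992), Belyaev (2003)). We know of no exact condition for almost sure validity of random weighting under a fixed design, even in a linear model.

This paper supplies such a condition. Its first half controls the squared errors. It is related to the strong law of Jamison, Orey and Pruitt (1965) for weighted averages, to the criterion of Nagaev (1972), and to the work of Buldygin and Solntsev (1987) on operator-normed sums. Its second half has the form of the series of Prokhorov (1959). That half is needed because recycling acts on residuals, and it can fail when the squared errors do obey the strong law. As a consequence, Assumption B can be replaced by a necessary and sufficient condition, but it cannot simply be deleted.

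Section 2 describes the regression models covered. Section 3 introduces the weights and states the main results. Section 4 gives explicit forms of the criterion, with examples. All proofs are in Section 5.

\section{On the Regression Model}

The classical conditions for consistency and asymptotic normality of $\thn$ are those of Jennrich (1969) and Wu (1981). Write $\Theta_\delta=\{\theta:|\theta-\theta_0|\le\delta\}$.

\medskip\noindent{\it\underline{Condition J:} $\Theta$ is compact, and $D_n(\theta,\theta')=n^{-1}\sum_{i\le n}(f_i(\theta)-f_i(\theta'))^2$ converges uniformly to a continuous $D$ with $D(\theta,\theta_0)>0$ for $\theta\ne\theta_0$.}

\medskip\noindent{\it\underline{Assumption A:} The $f_i$ are twice differentiable on some $\Theta_\delta$, and
\begin{enumerate}
\item $\Sigma_n^{-1}(\theta):=n^{-1}\sum_{i\le n}\nabla f_i(\theta)\nabla f_i(\theta)^t$ has at $\theta_0$ a positive definite limit $\Sigma_0^{-1}$;
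\item for each $j,k$, the numbers $A_i=\sup_{\Theta_\delta}|\partial_j\partial_kf_i|$ satisfy $\sum_{i\le n}A_i^2=O(n)$; if $\sum_i A_i^2=\infty$, then $\partial_j\partial_kf_i$ is Lipschitz on $\Theta_\delta$ with constant $MA_i$, for some $M$ free of $i$.
\end{enumerate}}

We shall mostly need less. Let $g_i\in\R^p$ be fixed vectors, equal to $\nabla f_i(\theta_0)$ when this exists, and put
\[
r_i(\theta)=f_i(\theta)-f_i(\theta_0)-g_i^t(\theta-\theta_0),\qquad
V_n=\sum_{i\le n}g_ig_i^t,\qquad |x|_n^2=x^tV_nx .
\]
The leverages are $h_{in}=g_i^tV_n^{-1}g_i$ for $i\le n$. We write $h_n=h_{nn}$ and $\ell_n=\log\det V_n$.

\medskip\noindent{\it\underline{Assumption L:}
\begin{enumerate}
\item The smallest eigenvalue of $V_n$ tends to infinity, and $h_n\to0$.
\item For large $n$, the set $\{|\theta-\theta_0|_n\le2\ell_n\}$ lies in $\Theta$, and the Lipschitz constants $L_{in}$ of the $r_i$ on it, with respect to $|\cdot|_n$, satisfy $\kappa_n^2:=\sum_{i\le n}L_{in}^2=o(\ell_n^{-4})$.
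\end{enumerate}}

Part 1 implies the condition $\bar h_n:=\max_ih_{in}\to0$ of Huber (1973). Assumption A implies L, with $\kappa_n^2=O(\ell_n^2/n)$ by the mean value theorem. We fix $n_0$ such that $V_{n_0}$ is positive definite and $h_n\le1/2$ for $n>n_0$.

\section{Recycled Estimation and Its Almost Sure Validity}

For each $n$, let $w_1,\dots,w_n$ be nonnegative, exchangeable and independent of the data, with mean $1$ and variance $\tau_n^2\in(0,\infty)$. Put $W_i=(w_i-1)/\tau_n$. Conditioning on the data is denoted by $P^*$ and $E^*$.

\medskip\noindent{\it\underline{Assumption W$'$:} The variables $W_1^2$ are uniformly integrable in $n$. In probability, $\bar W:=n^{-1}\sum W_i\to0$ and $n^{-1}\sum W_i^2\to1$.}
\medskip

Multinomial, Dirichlet and exponential weights qualify, as do i.i.d.\ weights from any fixed law of the above kind. Boukai and Zhang assume $EW_1W_2=O(1/n)$, $EW_1^2W_2^2\to1$ and a fourth moment, which their Lemma 3 uses uniformly in $n$. These conditions imply W$'$ by Chebyshev's inequality. Some uniformity is indispensable: i.i.d.\ weights equal to $0$ with probability $1/n$, and to $n/(n-1)$ otherwise, all coincide with probability tending to $1/e$. Note that W$'$ forces $\tau_n$ to be bounded, because $E|W_1|\le2/\tau_n$ and uniform integrability keeps $E|W_1|$ away from zero.

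Call the estimators {\it consistent} if, almost surely, $\thn\to\theta_0$ and $\ths\to\theta_0$ in $P^*$-probability. Let $B_n=\{|\theta-\theta_0|_n\le\ell_n\}$. Call them {\it localized} if, almost surely, $\thn$ minimizes $Q_n$ over $B_n$ for all large $n$, and $\ths$ minimizes $Q_n^*$ over $B_n$ with $P^*$-probability tending to one. Under L and W$'$, the proof of Lemma \ref{lin} shows that local minimizers with this property exist. The first theorem deals with global minimizers.

\begin{thm}\label{t1}
Let W$'$ hold and let $V_n/n$ have a positive definite limit. Suppose that the Euclidean Lipschitz constants $L_i(\delta)$ of the $r_i$ on $\Theta_\delta$ satisfy
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\sum_{i\le n}L_i(\delta)^2=0,
\]
as they do under Assumption A. If the global minimizers $\thn,\ths$ are consistent, then they are localized. Under Condition J they are consistent.
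\end{thm}

By an {\it interval} we mean a finite nonempty set of consecutive integers larger than $n_0$. For an interval $I$ with last element $m$, and for $\eta>0$, define
\[
s(I)=\sum_{i\in I}h_{im}^2,\qquad
\nu(I,\eta)=\min\Big\{\#D:\ D\subset I,\ \sum_{i\in D}h_{im}\ep_i^2>\eta\Big\}.
\]
Thus $\nu$ is the size of the smallest influential subset of $I$. We use the conventions $\min\emptyset=\infty$ and $e^{-\eta/0}=0$.

\medskip\noindent{\it\underline{Condition C:} For every sequence of disjoint intervals $I_k$ and every $\eta>0$,
\[
\text{\rm(C1)}\quad\sum_kE\,2^{-\nu(I_k,\eta)}<\infty,\qquad\qquad
\text{\rm(C2)}\quad\sum_ke^{-\eta/s(I_k)}<\infty .
\]}

We measure the error of recycling over all convex Borel sets $K\subset\R^p$:
\[
\Delta_n=\sup_K\Big|P^*\big(\tau_n^{-1}(\ths-\thn)\in K\big)-P\big(\thn-\theta_0\in K\big)\Big| .
\]

\begin{thm}\label{t2}
Let L and W$'$ hold and let the estimators be localized. If $\liminf\tau_n=0$, let Assumption A hold as well.
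\begin{itemize}
\item[(i)] $\Delta_n\to0$ in probability.
\item[(ii)] If Condition C holds, then almost surely $\Delta_n\to0$ and $\tau_n^{-1}V_n^{1/2}(\ths-\thn)\Rightarrow{\cal N}_p(0,\sigma^2\Id)$ under $P^*$.
\item[(iii)] If Condition C fails and $\ep_1^2$ is not a.s.\ constant, then $\limsup\Delta_n>0$ almost surely, even if $K$ ranges only over half-spaces.
\item[(iv)] If $V_n/n$ has a positive definite limit, then (ii) and (iii) remain true when Condition C is imposed only on $I_k=(2^{k-1},2^k]$, with $2^{-k}|g_i|^2$ in place of $h_{im}$.
\end{itemize}
\end{thm}

In particular, the choice of weights has no effect on almost sure validity. To compare with Boukai and Zhang, fix a unit vector $c$. Let $F_n$ and $F_n^*$ be the distribution functions, under $P$ and $P^*$ respectively, of
\[
{\cal R}_{n,c}=\frac{\sqrt n\,c^t(\thn-\theta_0)}{\sqrt{c^t\Sigma_n(\theta_0)c}},\qquad
{\cal R}^*_{n,c}=\frac{\sqrt n\,c^t(\ths-\thn)}{\tau_n\sqrt{c^t\Sigma_n(\thn)c}} .
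\]

\begin{cor}\label{c1}
Let A and W$'$ hold, and let the global minimizers be consistent. For
\[
\sup_u|F_n^*(u)-F_n(u)|\to0\quad\text{a.s., for every }c,
\]
Condition C is sufficient, and it is necessary if $\ep_1^2$ is not a.s.\ constant. Condition C holds whenever $\sum_{i\le n}|g_i|^{2q}=O(n)$ for some $q>1$.
\end{cor}

Assumption B gives the last bound with $q=2$, so the corollary contains their Theorem 2.

\medskip\noindent{\bf Remark:} In a linear model satisfying L.1, Lemmas \ref{sl}--\ref{nec} show that Condition C also characterizes strong consistency of the Eicker--White covariance estimator, relative to the true covariance. Here, as in (iii), we do not prove necessity for the one law $P(\ep_1=\pm\sigma)=1/2$.

\section{Implementation of the Criterion and Examples}

\subsection{Explicit Forms}

For the error laws met in practice, Condition C can be read off the leverages.

\begin{thm}\label{t3}
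Let L.1 hold.
\begin{itemize}
\item[(a)] Let $r\ge1$. Condition C holds for every error law with $E|\ep_1|^{2r}<\infty$ if and only if
\[
\sup_{b>0}\ b^r\,\#\{n>n_0:h_n>b\}<\infty .
\]
\item[(b)] Let $E|\ep_1|^{2+\delta}<\infty$ for some $\delta>0$, and put $R(x)=-\log P(\ep_1^2\ge x)$. Suppose there are $x_0>0$ and $M\ge1$ with $0<R(x_0)<\infty$ and $R(y)/y\le MR(x)/x$ for $y\ge x\ge x_0$. Then Condition C holds if and only if $h_n\ep_n^2\to0$ a.s., that is,
\[
N(b):=\sum_{n>n_0}P(h_n\ep_1^2>b)<\infty\quad\text{for all }b>0.
\]
\item[(c)] For bounded errors, Condition C is equivalent to (C2).
\end{itemize}
\end{thm}

For $p=r=1$, the condition in (a) is the counting condition of Jamison, Orey and Pruitt (1965). Part (b) covers normal, Laplace and logistic errors, and Student errors with more than two degrees of freedom. For normal errors it becomes
\[
\sum_ne^{-\eta/h_n}<\infty\quad\text{for all }\eta>0 .
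\]

\subsection{Illustrative Examples}

\noindent{\it\underline{Model I:}} Let $f_i(\theta)=g_i\theta$ on a compact interval, and let $\alpha>0$. Take $g_i^2=2^k(\log k)^{-\alpha}$ at $i=2^k$, $k\ge3$, and $g_i=1$ otherwise. Then $V_n/n\to1$, so J and A hold, while Assumption B fails for every $\alpha$. Since $h_{2^k}\sim(\log k)^{-\alpha}$, Theorems \ref{t2} and \ref{t3} give the following thresholds.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
Errors & Uniform & Normal & Laplace\\ \hline
$\Delta_n\to0$ a.s.\ if and only if & $\alpha>1/2$ & $\alpha>1$ & $\alpha>2$\\
\hline\hline
\end{tabular}
\end{center}
For uniform errors, $n^{-1}\sum g_i^2\ep_i^2\to\sigma^2$ a.s.\ for every $\alpha$. The failure for $\alpha\le1/2$ is therefore due to the residuals alone.

\medskip\noindent{\it\underline{Model II:}} Let $f_i(\theta)=\theta_1+\theta_2(x_i-\theta_3)_+$ on a compact $\Theta$, with true values $\theta_{02}\ne0$ and $0<\theta_{03}<1$. Let the $x_i$ be equidistributed in $[0,1]$ with discrepancy $o(\log^{-4}n)$. The model is not differentiable, but $L_i(\delta)\le C\delta+C1\{|x_i-\theta_{03}|\le\delta\}$. Hence J, L and the hypotheses of Theorem \ref{t1} hold, and $h_n=O(1/n)$. If $\liminf\tau_n>0$, then $\Delta_n\to0$ a.s.\ for every error law of finite variance.

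\medskip\noindent{\it\underline{Model III:}} Let $f_i(\theta)=\theta_1\cos(i\theta_3)+\theta_2\sin(i\theta_3)$, with nonzero true amplitude and $0<\theta_{03}<\pi$. Here $V_n$ is comparable to ${\rm diag}(n,n,n^3)$, so A fails. Since $L_{in}=O(\ell_n/n)$ and $h_n=O(1/n)$, the conclusion of Model II holds for localized estimators.

\section{Technical Details and Proofs}

We take $\sigma=1$, since the general case differs only in constants. The letters $C,c$ denote positive constants that may change between occurrences. A prime on an error sequence denotes an independent copy, and $\chi_i$ are independent random signs. We write $o^*(1)$ for a quantity that, almost surely, tends to zero in $P^*$-probability.

Put $z_i=V_n^{-1/2}g_i$, $H={\rm diag}(h_{in})$ and $\ep=(\ep_1,\dots,\ep_n)^t$. Let $\Pi=(z_i^tz_j)_{i,j\le n}$ be the projection onto ${\cal E}_n=\{(g_i^tx)_{i\le n}:x\in\R^p\}$. Vectors of different lengths are compared after padding with zeros. We have $\sum_ih_{in}=p$, $h_{in}\le h_i$ for $i>n_0$, and $v_i^2\le h_{in}\|v\|^2$ for $v\in{\cal E}_n$. With $e=\ep-\Pi\ep$ and $U_i=W_i-\bar W$, define
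\[
S_n=\sum\ep_iz_i,\quad T_n=\sum\ep_i^2z_iz_i^t,\quad \Omega_n=\sum e_i^2z_iz_i^t,\quad
\Xi_n=\sum U_ie_iz_i,\quad \Phi_n=\|H^{1/2}\Pi\ep\| .
\]
Then $\sum e_iz_i=0$, and $w_i=\bar w+\tau_nU_i$ with $\bar w=1+o^*(1)$.

We use three standard facts; see Ledoux and Talagrand (1991), Chapters 2, 6, 7 and 11.
\begin{itemize}
\item[(D)] {\it Dudley's bound.} Suppose $K\subset\R^n$ lies in the centered ball of radius $R$, and is covered by $(c/\delta)^q$ balls of radius $\delta R$ for each $\delta\le1$. Then $P(\sup_{u\in K}|\sum\chi_iu_i|>tR)\le Ce^{-t^2/C}$, with $C=C(c,q)$.
\item[(H)] {\it L\'evy and Hoffmann-J{\o}rgensen inequalities.} Let $S$ be a finite sum of independent symmetric vectors $X_i$, and $\|\cdot\|$ a seminorm. Then $P(\max\|X_i\|>t)\le2P(\|S\|>t)$, and the same holds for the maximal partial sum. If $P(\|S\|>t)\le1/72$, then $E\|S\|^2\le C(t^2+E\max\|X_i\|^2)$.
\item[(S)] {\it Desymmetrization.} If $(X_n')$ is an independent copy of $(X_n)$, $\|X_n-X_n'\|\to0$ a.s., and $\|X_n\|\to0$ in probability, then $\|X_n\|\to0$ a.s.
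\end{itemize}

The first two lemmas concern the weights, which satisfy W$'$.

\begin{lemma}\label{max}
Let $\phi_i$ be $L_i$-Lipschitz on a ball of radius $d$ in a $p$-dimensional Euclidean space, and vanish at its center. Then, with suprema over the ball,
\[
E\max_{m\le n}\sup\Big|\sum_{i\le m}\ep_i\phi_i\Big|^2+E\sup\Big|\sum_{i\le n}U_i\phi_i\Big|^2\le Cd^2\sum_{i\le n}L_i^2 .
\]
\end{lemma}

\pf{Proof} For the first term, symmetrize, use (H), and apply (D) conditionally on the errors. For the second, let ${\cal M}$ be a uniformly random collection of $\lfloor n/2\rfloor$ disjoint pairs of indices. A given pair belongs to ${\cal M}$ with probability $q\ge1/n$, and for real $\alpha_i$,
\begin{equation}\label{match}
\sum_iU_i\alpha_i=\frac1n\sum_{i<j}(W_i-W_j)(\alpha_i-\alpha_j)
=\frac1{nq}E_{\cal M}\sum_{\{i,j\}\in{\cal M}}(W_i-W_j)(\alpha_i-\alpha_j).
\end{equation}
For fixed ${\cal M}$, exchangeability allows us to multiply the differences $W_i-W_j$ by independent signs. By Jensen's inequality and (D), the second term is at most $Cd^2E\sum_{\cal M}(W_i-W_j)^2(L_i+L_j)^2$. \qed

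\begin{lemma}\label{clt}
For constants $\alpha_i=\alpha_{in}$ we have $E(\sum U_i\alpha_i)^2\le2\|\alpha\|^2$. Suppose also that $\sum\alpha_i=0$. If $\|\alpha\|\to1$ and $\max|\alpha_i|\to0$, then $\sum U_i\alpha_i\Rightarrow{\cal N}(0,1)$. Conversely, this convergence implies $\|\alpha\|\to1$.
\end{lemma}

\pf{Proof} Exchangeability and $\sum U_i=0$ give
\begin{equation}\label{var}
E\Big(\sum U_i\alpha_i\Big)^2=\frac n{n-1}EU_1^2\sum(\alpha_i-\bar\alpha)^2,
\end{equation}
and $EU_1^2=1-E\bar W^2\to1$. The direct limit statement is H\'ajek's theorem for exchangeable arrays (Pr{\ae}stgaard and Wellner (1993), Lemma 4.6). Its hypotheses on the weights are that $U_1^2$ is uniformly integrable and $n^{-1}\sum U_i^2\to1$ in probability, and both follow from W$'$.

For the converse, put $X_n=\sum U_i\alpha_i/\|\alpha\|$ and split each $W_i$ according to whether $|W_i|\le K$. By (\ref{match}) and Khintchine's inequality, the contribution of the bounded parts has fourth moment at most $CK^4$. By (\ref{var}), the rest has second moment at most $2E[W_1^2;|W_1|>K]$. So $X_n^2$ is uniformly integrable, and $EX_n^2\to1$. Let $\|\alpha\|\to a\in[0,\infty]$ along a subsequence. The variance bound excludes $a=0$. Then $X_n\Rightarrow{\cal N}(0,a^{-2})$, which forces $a=1$. \qed

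Under L.1 we have $\sum h_{in}^2\le p\bar h_n\to0$, so the variance bound gives
\begin{equation}\label{G}
\sum U_iz_iz_i^t=o^*(1),\qquad G:=\sum w_iz_iz_i^t=\Id+o^*(1).
\end{equation}

\pf{Proof of Theorem \ref{t1}} We treat $\ths$. The argument for $\thn$ is the same with $w_i=1$ and $U_i=0$. With $d_i=f_i(\theta)-f_i(\theta_0)$,
\begin{equation}\label{diff}
Q_n^*(\theta)-Q_n^*(\theta_0)=\sum w_id_i^2-2\sum w_i\ep_id_i .
\end{equation}

{\it Consistency.} Assume J. The average $m_K$ of the $w_i\wedge K$ is at least $\bar w-(nK)^{-1}\sum w_i^2$. For a large fixed $K$, it therefore exceeds $1/2$ with probability tending to one. Consider the processes
\[
\frac1n\sum(w_i\wedge K-m_K)d_i^2\qquad\text{and}\qquad\frac1n\sum w_i\ep_id_i .
\]
For fixed $\theta$, convergence of $n^{-1}\sum d_i^2$ implies $\max_{i\le n} d_i^2=o(n)$ and $\sum d_i^2/i^2<\infty$. The first process is then $o^*(1)$ by the analogue of (\ref{var}). So is the second, since $n^{-1}\sum\ep_id_i\to0$ a.s.\ by Kolmogorov's theorem and $n^{-2}\sum\ep_i^2d_i^2\to0$ a.s.

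By Cauchy--Schwarz, the increments of both processes are at most $D_n(\theta,\theta')^{1/2}$ times a factor that is a.s.\ bounded in $P^*$-probability. Finite nets and Condition J make the convergence uniform. Hence $n^{-1}$ times (\ref{diff}) is at least $D(\theta,\theta_0)/2-o^*(1)$ uniformly, and consistency follows.

{\it Localization.} Fix a small $\delta$. Write $x=\theta-\theta_0$ and $\lambda(\delta)=\limsup n^{-1}\sum L_i(\delta)^2$. By (\ref{G}) and Markov's inequality,
\[
\Big(\sum w_id_i^2\Big)^{1/2}\ge\Big(\sum w_i(g_i^tx)^2\Big)^{1/2}-|x|\Big(\sum w_iL_i(\delta)^2\Big)^{1/2}\ge c\sqrt n|x|
\]
on $\Theta_\delta$, outside an event of probability at most $C\lambda(\delta)+o(1)$.

For $2^{k-1}<n\le2^k$ and $\theta\notin B_n$ we have $|x|\ge ck2^{-k/2}$. Put
\[
\Lambda_n(\zeta)=\sup_{\Theta_\delta\setminus B_n}\frac{|\sum_{i\le n}\zeta_id_i|}{n|x|^2}.
\]
The $d_i$ are Lipschitz with constants $|g_i|+L_i(\delta)$. Apply Lemma \ref{max} on the balls of radii $\delta\wedge(2^jck2^{-k/2})$, $j\ge1$, and sum over the resulting shells. With maxima over $2^{k-1}<n\le2^k$,
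\[
E\max_n\Lambda_n(\ep)^2+E\max_nE^*\Lambda_n\big((U_i\ep_i)_i\big)^2\le C\sum_j4^{-j}k^{-2}.
\]
This is summable in $k$, so $\Lambda_n((w_i\ep_i)_i)=o^*(1)$. Thus (\ref{diff}) is positive on $\Theta_\delta\setminus B_n$ outside an event of $P^*$-probability at most $C\lambda(\delta)+o(1)$. Use consistency and let $\delta\to0$ along a sequence. \qed

\begin{lemma}\label{lin}
Under the hypotheses of Theorem \ref{t2}, $V_n^{1/2}(\thn-\theta_0)-S_n\to0$ a.s., and
\[
\tau_n^{-1}V_n^{1/2}(\ths-\thn)=\Xi_n+o^*(1)(1+|\Xi_n|).
\]
\end{lemma}

\pf{Proof} Consider a block $\{n:k\le\ell_n<k+1\}$ with last element $m$. In this block $V_n\preceq V_m\preceq3V_n$, so $B_n\subset\{|\theta-\theta_0|_m\le2\ell_m\}$. The block maxima of $\tr T_n$ and, by Doob's inequality, of $|S_n|^2$ have bounded expectations. By Lemma \ref{max}, the block maxima of $\sup_{B_n}|\sum\ep_ir_i|^2$ and of $E^*\sup_{B_n}|\sum U_i\ep_ir_i|^2$ have expectations $O(\ell_m^2\kappa_m^2)=o(k^{-2})$. Since $\sum k^{-2}<\infty$, almost surely
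\begin{equation}\label{crude}
|S_n|^2+\tr T_n=o(\ell_n^2),\qquad \sup_{B_n}\Big|\sum\ep_ir_i\Big|\to0,\qquad\sup_{B_n}\Big|\sum w_i\ep_ir_i\Big|=o^*(1).
\end{equation}

Use the coordinate $t=V_n^{1/2}(\theta-\theta_0)$, and denote the two estimators by $\hat t,\hat t^*$. The quadratic $q(t)=\sum w_i(\ep_i-z_i^tt)^2$ is minimized at $\tilde t=S_n+\tau_nG^{-1}\Xi_n$. Since
\[
E^*|\Xi_n|^2\le2\tr\Omega_n\le4\tr T_n+4|S_n|^2,
\]
we have $|\tilde t|=o^*(1)\ell_n$. Moreover,
\[
Q_n^*-q=\sum w_i(r_i^2+2r_iz_i^tt)-2\sum w_i\ep_ir_i .
\]
The supremum over $B_n$ of the modulus of the first sum has expectation at most $\ell_n^2(\kappa_n^2+2\sqrt p\,\kappa_n)\to0$. With (\ref{crude}), this gives $q(\hat t^*)-q(\tilde t)=o^*(1)$. By (\ref{G}), and by the same argument with unit weights,
\begin{equation}\label{first}
\hat t^*=S_n+\tau_nG^{-1}\Xi_n+o^*(1),\qquad \hat t=S_n+o(1).
\end{equation}
This proves the lemma if $\liminf\tau_n>0$. It also shows that the minimizers are interior to $B_n$, for large $n$ and with $P^*$-probability tending to one.

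Now assume A, and let $A_i$ bound all second derivatives of $f_i$ on $\Theta_\delta$, with $\sum A_i^2=O(n)$. In the coordinate $t$ we have $\nabla r_i(0)=0$ and $\|\nabla^2r_i\|\le CA_i/n$. Also
\[
\tfrac12\nabla^2Q_n=\sum(z_i+\nabla r_i)(z_i+\nabla r_i)^t+\sum(z_i^tt+r_i)\nabla^2r_i-\sum\ep_i\nabla^2r_i .
\]
Uniformly on $B_n$, the first two sums tend to $\Id$ and $0$ by Cauchy--Schwarz. The third tends to zero because $n^{-1}\sum\ep_i\partial_j\partial_kf_i\to0$ uniformly on $\Theta_\delta$ a.s.\ (Wu (1981), Corollary A). The mean value theorem, applied to each coordinate of the two normal equations, yields
\[
\bar w(\Id+o^*(1))(\hat t^*-\hat t)=\tau_n\Psi(\hat t^*),\qquad
\Psi(t)=\sum U_i(\ep_i-z_i^tt-r_i)(z_i+\nabla r_i).
\]
Expanding,
\[
\Psi(t)=\Xi_n-\Big(\sum U_iz_iz_i^t\Big)(t-S_n)+\sum U_i\ep_i\nabla r_i-\sum U_i\{r_iz_i+(z_i^tt+r_i)\nabla r_i\}.
\]
The expected supremum over $B_n$ of the last term is $O(\ell_n\kappa_n)$. By Lemma \ref{max}, the supremum of the third has conditional second moment at most $C\ell_n^2n^{-2}\sum\ep_i^2A_i^2$. This tends to zero a.s., because the sum is monotone in $n$ and the bound has expectation $O(k^22^{-k})$ at $n=2^k$. At $t=\hat t^*$, the second term is $o^*(1)(1+|\Xi_n|)$ by (\ref{G}) and (\ref{first}). \qed

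The problem is now reduced to the behavior of $\Omega_n$. The remaining lemmas assume only L.1. We begin with a substitute for dyadic blocks, valid however unevenly $V_n$ grows. The use of finitely many systems of blocks for operator-normed sums goes back to Buldygin and Solntsev (1987).

\begin{lemma}\label{frame}
There are $p$ partitions of $\{n>n_0\}$ into intervals, each refining the preceding one, with the following properties. Let ${\cal I}$ be their disjoint union. Each $I\in{\cal I}$ carries a vector $x_I$ with $|x_I|_{\max I}=1$ and a nonzero linear functional $c_I$, such that
\begin{equation}\label{dec}
x=\sum_{I\ni i}c_I(x)x_I\qquad(x\in\R^p,\ i>n_0).
\end{equation}
Put $\omega_I(n)=\sup_{|x|_n\le1}|c_I(x)|$ if $\min I\le n$, and $\omega_I(n)=0$ otherwise. Then
\begin{equation}\label{sum}
\sup_n\sum_I\omega_I(n)^{1/2}<\infty,\qquad\lim_n\omega_I(n)=0\ \text{ for each }I.
\end{equation}
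If $V_n/n$ has a positive definite limit, all the partitions may be taken to be dyadic.
\end{lemma}

\pf{Proof} Start from the root $J=\{n>n_0\}$, with ${\cal X}_J=\R^p$ and $\pi_J=\Id$. Given $J$, a nonzero subspace ${\cal X}_J$ and a projection $\pi_J$ onto it, cut $J$ from left to right into children $I=(l,m]$. Here $m$ is the first index with $|x|_m^2\ge2|x|_l^2$ for all $x\in{\cal X}_J$, or $\max J$ if that comes earlier. By L.1, $m$ is finite.

Some $x_I\in{\cal X}_J$ satisfies $|x_I|_{m-1}^2<2|x_I|_l^2$. Since $h_m\le1/2$ gives $V_m\preceq2V_{m-1}$, we may normalize so that $|x_I|_m=1$ and $|x_I|_l\ge1/2$. Let ${\cal X}_I$ be the $V_l$-orthogonal complement of $x_I$ in ${\cal X}_J$. Define $c_I$ and $\pi_I$ by
\[
\pi_Jx=c_I(x)x_I+\pi_Ix,\qquad\pi_Ix\in{\cal X}_I .
\]
After $p$ generations the subspaces are zero, which gives (\ref{dec}). Orthogonality gives
\[
|c_I(x)|\le2|\pi_Jx|_l,\qquad|\pi_Ix|_k\le3|\pi_Jx|_k\quad(l\le k\le m).
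\]

Fix $n$ and put $\beta_I=\sup_{|x|_n\le1}|\pi_Ix|_{n\wedge\max I}$, which equals $1$ at the root. Among the children of $J$ that begin by time $n$, suppose that $I$ is followed by exactly $j$ others. At least $j-1$ of these ended by doubling, before time $n\wedge\max J$. Therefore
\[
\max(\omega_I(n),\beta_I)\le3\cdot2^{-(j-1)/2}\beta_J .
\]
Summing square roots over $j$ and over the $p$ generations proves the first part of (\ref{sum}). The second part holds because $V_n^{-1}\to0$.

For the last assertion, take $n_0$ to be a power of $2$. In the $j$th copy of the dyadic partition, let $x_I$ be a multiple of the $j$th coordinate vector, and let $c_I(x)x_I$ be the $j$th coordinate projection of $x$. Then $\omega_I(n)\le C(\max I/n)^{1/2}$. \qed

Put $v_i^I=g_i^tx_I$ for $i\in I$, and $v_i^I=0$ otherwise. Members of ${\cal I}$ are disjoint or nested, and each lies in at most $p$ members. By Cauchy--Schwarz,
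\begin{equation}\label{dom}
(v_i^J)^2\le h_{i,\max I}\qquad\text{if } i\in I\subset J .
\end{equation}

\begin{lemma}\label{sl}
In probability, $T_n\to\Id$ and $\max_ih_{in}\ep_i^2\to0$. Both limits hold a.s.\ if (C1) holds for the partitions of Lemma \ref{frame}.
\end{lemma}

\pf{Proof} Put $\xi_i=\ep_i^2-1$. If $|\alpha_i|\le a_i$ and $\sum a_i\le p$, then truncation at $K$ and Doob's inequality give
\begin{equation}\label{weak}
E\max_m\Big|\sum_{i\le m}\alpha_i\xi_i\Big|\le2K(p\max a_i)^{1/2}+2pE[\ep_1^2;\ep_1^2>K].
\end{equation}
Also $\sum_iP(h_{in}\ep_i^2>b)\le(p/b)E[\ep_1^2;\ep_1^2>b/\bar h_n]$. This proves the limits in probability.

Let $(I_k)$ be one of the partitions. Put $a_i=h_{i,\max I_k}$ for $i\in I_k$, and fix constants $|\alpha_i|\le a_i$. We claim that
\begin{equation}\label{claim}
\max_m\Big|\sum_{i\in I_k,\,i\le m}\alpha_i\xi_i\Big|\to0\quad\text{a.s.}
\end{equation}
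We split off the largest terms, as in Montgomery-Smith (1990) and Ledoux and Talagrand (1991, Chapter 7). Let $\Gamma_k=\sum_{I_k}a_i\ep_i^2$ and $\nu=\nu(I_k,\eta)$. If $2\le\nu<\infty$, the $\nu-1$ largest terms of $\Gamma_k$ total at most $\eta$. The squares of the others therefore total at most $\eta\Gamma_k/(\nu-1)$. Hoeffding's maximal inequality gives
\[
P\Big(\max_m\Big|\sum_{i\in I_k,\,i\le m}\chi_i\alpha_i\ep_i^2\Big|>\eta+\sqrt{2\eta\Gamma_k}\ \Big|\ (\ep_i)\Big)\le2e^{1-\nu}\le4\cdot2^{-\nu},
\]
and this is trivially true for $\nu=1$ and $\nu=\infty$. Apply (C1) and Borel--Cantelli to both $\ep$ and $\ep'$, for every rational $\eta>0$. Exchanging $\ep_i$ with $\ep_i'$ whenever $\chi_i=-1$ preserves their joint law and the sums $\Gamma_k+\Gamma_k'$. Hence
\begin{equation}\label{sym}
\max_m\Big|\sum_{i\in I_k,\,i\le m}\alpha_i(\xi_i-\xi_i')\Big|=o\Big(1+\sqrt{\Gamma_k+\Gamma_k'}\Big)\quad\text{a.s.}
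\end{equation}
The case $\alpha_i=a_i$ shows that $\Gamma_k'\to\infty$ along any subsequence on which $\Gamma_k\to\infty$. But $E\Gamma_k'\le p$, so by Fatou's lemma this has probability zero along a fixed subsequence. By Fubini's theorem, $\Gamma_k$ is a.s.\ bounded, and so is $\Gamma_k'$. Now (\ref{sym}), (\ref{weak}) and (S) give (\ref{claim}).

By (\ref{dom}), the claim applies to $\alpha_i=v_i^Iv_i^J$, where $I$ runs through one partition and $J\supset I$ belongs to the same or to a fixed earlier partition. Let $Y_I$ be the largest of the resulting maxima for $I$. Almost surely $Y_I\to0$ along an enumeration of ${\cal I}$. By (\ref{dec}) and (\ref{sum}),
\[
\sup_{|x|_n\le1}\Big|\sum_{n_0<i\le n}(g_i^tx)^2\xi_i\Big|\le C\sum_I\omega_I(n)Y_I\to0 .
\]
The terms with $i\le n_0$ vanish in the limit, so $T_n\to\Id$. Finally, $h_n|\xi_n|\le\|T_n-\Id\|+\|T_{n-1}-\Id\|$. Hence $h_n\ep_n^2\to0$, and so $\max_ih_{in}\ep_i^2\to0$. \qed

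\begin{lemma}\label{fit}
$\Phi_n\to0$ in probability. The limit holds a.s.\ if (C1) and (C2) hold for the partitions of Lemma \ref{frame}.
\end{lemma}

\pf{Proof} First, $E\Phi_n^2=\sum h_{in}^2\to0$. By (S) it remains to treat $\tilde\ep=\ep-\ep'$. Condition on the moduli $|\tilde\ep_i|$, and write $\|u\|_\sim^2=\sum u_i^2\tilde\ep_i^2$. By Lemma \ref{sl} there is a.s.\ a finite $M$, depending only on the moduli, such that $\|u\|_\sim\le M\|u\|$ on every ${\cal E}_n$, $n\ge n_0$.

Let $\hat\beta_n=V_n^{-1}\sum_{i\le n}g_i\tilde\ep_i$ and fix $x\in\R^p$. Then $x^t\hat\beta_n=\langle u_n,\tilde\ep\rangle$, where $u_n=(g_i^tV_n^{-1}x)_{i\le n}$. As in Lai, Robbins and Wei (1979), these vectors have orthogonal increments:
\[
\|u_n\|^2=x^tV_n^{-1}x,\qquad\|u_n-u_m\|^2=\|u_n\|^2-\|u_m\|^2\quad(n\le m).
\]
Split any finite set of indices with $\|u_n\|\le R$ into at most $\delta^{-2}+1$ groups, on each of which $\|u_n\|^2$ varies by at most $\delta^2R^2$. Let $m$ be the largest index in the group of $n$, and let $u_m^{[n]}$ be $u_m$ truncated after coordinate $n$. The difference $u_n-u_m^{[n]}$ lies in ${\cal E}_n$ and has norm at most $\delta R$. Thus $\|u_n-u_m^{[n]}\|_\sim\le\delta MR$. The truncations of the single vector $u_m$ are covered by $\delta^{-2}+1$ balls of $\|\cdot\|_\sim$-radius $\delta MR$. So (D) applies, and conditionally
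\begin{equation}\label{helix}
P\Big(\sup_{n:\,\|u_n\|\le R}|x^t\hat\beta_n|>tMR\Big)\le Ce^{-t^2/C}.
\end{equation}
If $x$ represents $c_I$, then $\|u_n\|=\omega_I(n)\le C$ for $n\ge\min I$. Apply (\ref{helix}) with $R=C2^{-j}$ and with $t2^{j/2}$ in place of $t$, and sum over $j\ge0$. This gives
\begin{equation}\label{ZI}
P(Z_I>tM)\le Ce^{-t^2/C},\qquad Z_I:=\sup_{n\ge\min I}\frac{|c_I(\hat\beta_n)|}{\omega_I(n)^{1/2}} .
\end{equation}

For $n_0<i\le n$, (\ref{dec}) and (\ref{sum}) give $h_{in}=\sup_{|x|_n\le1}(g_i^tx)^2\le C\sum_J\omega_J(n)(v_i^J)^2$. Together with (\ref{dom}), this shows that
\[
t_I:=\sup_n\sum_{i\le n}h_{in}(v_i^I)^2\le C\sup_J\sum_i(v_i^Iv_i^J)^2\le C\max\{s(J):J\in{\cal I},\ J\subset I\}.
\]
Each $J$ lies in at most $p$ members of ${\cal I}$. So (C2) gives $\sum_Ie^{-\eta/t_I}<\infty$ for all $\eta$, and (\ref{ZI}) gives $t_I^{1/2}Z_I\to0$ a.s. Since $(\Pi\tilde\ep)_i=g_i^t\hat\beta_n$, we obtain from (\ref{dec}) and (\ref{sum}) that
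\[
\Big(\sum_{n_0<i\le n}h_{in}(\Pi\tilde\ep)_i^2\Big)^{1/2}\le\sum_I\omega_I(n)^{1/2}\,t_I^{1/2}Z_I\to0 .
\]
For $i\le n_0$, we have $h_{in}\to0$, and $g_i^t\hat\beta_n$ is bounded by (\ref{helix}). \qed

We turn to necessity. The next lemma shows that the diagonal and off-diagonal parts of $\tr\Omega_n$ cannot cancel. Separating the homogeneous parts of a random polynomial is an idea from decoupling; see Kwapie\'n (1987).

\begin{lemma}\label{sep}
If $\tr\Omega_n\to p$ a.s., then $\tr T_n\to p$ a.s.
\end{lemma}

\pf{Proof} Put $\rho_n(x)=\|H^{1/2}(\Id-\Pi)x\|$ and $\rho=\sup_{n>n_0}\rho_n$, so that $\tr\Omega_n=\rho_n(\ep)^2$. The diagonal coefficients of the quadratic form $\rho_n^2$ are $a_{in}=h_{in}-2h_{in}^2+\sum_jh_{jn}\Pi_{ij}^2$. They satisfy
\begin{equation}\label{diag}
|a_{in}-h_{in}|\le2\bar h_nh_{in},\qquad a_{in}\ge h_{in}(1-h_{in})^2 .
\end{equation}
So for $i>n_0$, the value of $\rho^2$ at the $i$th unit vector lies between $h_i/4$ and $3h_i$. Below we apply (H) to $\max_{n_0<n\le N}\rho_n$ and let $N\to\infty$.

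Since $\rho(\ep-\ep')<\infty$ a.s., (H) gives $\sup_ih_i(\ep_i-\ep_i')^2<\infty$ a.s. By Borel--Cantelli and $P(|\ep_i'|\le2)\ge3/4$, there is a $K$ with $\sum_iP(h_i\ep_i^2>K)<\infty$. Put $\check\ep_i=\ep_i1\{h_i\ep_i^2\le K\}$ for $i>n_0$, and $\check\ep_i=0$ otherwise. Let $\mu_i=E\check\ep_i$ and $\zeta=\check\ep-\mu$. Then $\mu_i\to0$, $E\zeta_i^2\to1$, and $\ep-\check\ep$ has a.s.\ finitely many nonzero entries.

The vectors $\Pi\mu=\Pi\check\ep-\Pi\zeta$ are bounded in probability. They are nonrandom, and hence bounded. Thus $\|H^{1/2}\Pi\mu\|\to0$, and also $\|H^{1/2}\mu\|\to0$. It follows that
\begin{equation}\label{close}
\rho_n(\ep-\zeta)\to0,\qquad\|H^{1/2}(\ep-\zeta)\|\to0\quad\text{a.s.}
\end{equation}
In particular $\rho_n(\zeta)^2\to p$ a.s. The variables $h_i\zeta_i^2$ are uniformly bounded, so (H) gives $E\rho(\zeta)^2\le E\rho(\zeta-\zeta')^2<\infty$.

Form $\zeta''$ by replacing each $\zeta_i$ by $\zeta_i'$ independently with probability $1/2$. It has the law of $\zeta$. By conditional dominated convergence, $E[\rho_n(\zeta'')^2\mid\zeta]\to p$ a.s. On the other hand, with $d_n=\sum a_{in}\zeta_i^2$,
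\[
E[\rho_n(\zeta'')^2\mid\zeta]=\tfrac12d_n+\tfrac12Ed_n+\tfrac14\big(\rho_n(\zeta)^2-d_n\big).
\]
Since $Ed_n\to p$, we get $d_n\to p$ a.s. Now use (\ref{diag}) and (\ref{close}). \qed

\begin{lemma}\label{nec}
If $\tr\Omega_n\to p$ a.s.\ and $\ep_1^2$ is not a.s.\ constant, then Condition C holds.
\end{lemma}

\pf{Proof} We first record a form of the Borel--Cantelli lemma. Let $I_1<I_2<\cdots$ be intervals. Let ${\cal A}_k$ depend on the pairs $(\ep_i,\ep_i')$ with $i\in I_k$, and ${\cal B}_k$ on those with $i\le\max I_k$. Suppose that $P({\cal A}_k\cap{\cal B}_k)\ge P({\cal A}_k)/2$. Decomposing according to the last ${\cal A}_k$ that occurs gives $P(\bigcup{\cal B}_k)\ge P(\bigcup{\cal A}_k)/2$, over any finite range of $k$. As the ${\cal A}_k$ are independent,
\begin{equation}\label{BC}
P({\cal B}_k\text{ i.o.})=0\quad\text{implies}\quad\sum_kP({\cal A}_k)<\infty .
\end{equation}
Since $\ep_1^2$ is not constant, there is $\kappa>0$ such that $P(\ep_1^2\ge1)\ge\kappa$ and $P(|x-\ep_1^2|\ge\kappa x)\ge\kappa$ for all $x\ge0$. We shall also use the elementary bound
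\begin{equation}\label{rev}
P(Y\ge\kappa/2)\ge\kappa/2\qquad\text{if }0\le Y\le1\text{ and }EY\ge\kappa .
\end{equation}

{\it Step 1: (C1) holds.} Order the given intervals. Put $m=\max I_k$, $\tilde\xi_i=\ep_i^2-(\ep_i')^2$ and $\delta=\kappa^2\eta/2$. Take
\[
{\cal A}_k=\Big\{\sum_{i\in I_k}h_{im}\tilde\xi_i>\delta\Big\},\qquad
{\cal B}_k=\Big\{\sum_{i\le m}h_{im}\tilde\xi_i>\delta\Big\}.
\]
Symmetry, Lemma \ref{sep} and (\ref{BC}) give $\sum P({\cal A}_k)<\infty$. Let $\tilde\nu$ be the least size of a set $D\subset I_k$ with $\sum_Dh_{im}|\tilde\xi_i|>\delta$. Given the moduli $|\tilde\xi_i|$, require positive signs on such a set and a nonnegative sum over the rest of $I_k$. This shows $P({\cal A}_k)\ge E2^{-\tilde\nu-1}$.

Now condition on $\ep$, and let $D$ attain $\nu=\nu(I_k,\eta)<\infty$. Apply (\ref{rev}) to the fraction of $\sum_Dh_{im}\ep_i^2$ carried by the indices with $|\tilde\xi_i|\ge\kappa\ep_i^2$. We find that $\tilde\nu\le\nu$ with conditional probability at least $\kappa/2$. Hence $P({\cal A}_k)\ge(\kappa/4)E2^{-\nu}$, which proves (C1).

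{\it Step 2: choice of windows.} Suppose that (C2) fails for some $(I_k)$ and $\eta$. Since $s(I_k)\to0$, the count $K(b)=\#\{k:s(I_k)>b\}$ is finite. The series equals $\int_0^\infty\eta e^{-\eta t}K(1/t)\,dt$. Therefore $K(b)\ge e^{\eta/(2b)}$ for arbitrarily small $b$.

Fix such a $b$, and take $q=\lceil4p^2/b\rceil$ successive intervals with $s(I)>b$. Let $m_1<\dots<m_q$ be their last elements, and let $m_0$ be the index just before the first interval. For the $j$th interval, with $n=m_j$, the matrix $\sum_{i\in I}h_{in}z_iz_i^t$ has trace larger than $b$. It therefore dominates $(b/p)u_ju_j^t$ for some unit vector $u_j$. Put $x_j=V_{m_j}^{-1/2}u_j$. As $h_{in}\le1$,
\[
\frac bp\,x_jx_j^t\preceq V_{m_j}^{-1}(V_{m_j}-V_{m_{j-1}})V_{m_j}^{-1}\preceq V_{m_{j-1}}^{-1}-V_{m_j}^{-1}.
\]
The second inequality is $\Id-R\preceq R^{-1}-\Id$ for $R=V_{m_j}^{-1/2}V_{m_{j-1}}V_{m_j}^{-1/2}$. Sum over $j$, multiply by $V_{m_0}$ and take traces. This gives $\sum_j|x_j|_{m_0}^2\le p^2/b$, so $|x_j|_{m_0}^2\le1/4$ for some $j$. For this $j$, put $n=m_j$ and call $J=(m_0,n]$ a window. The unit vector $v=(g_i^tx_j)_{i\le n}\in{\cal E}_n$ satisfies
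\begin{equation}\label{win}
\sum_{i\in J}v_i^2\ge\frac34,\qquad\Phi_n^2\ge\frac bp\langle v,\ep\rangle^2 .
\end{equation}
For arbitrarily small $b$, this produces at least $e^{\eta/(4b)}$ disjoint windows beyond any prescribed index. Repeating the construction, we obtain windows $J_1<J_2<\cdots$ satisfying (\ref{win}), with levels $b_k\to0$ and
\begin{equation}\label{div}
\sum_ke^{-\eta/(4b_k)}=\infty .
\end{equation}

{\it Step 3: removal of large leverages.} In a window $J$, let $D=\{i\in J:h_{in}\le b/(64p)\}$. Suppose that $\sum_{J\setminus D}h_{in}>1/4$, and put $\lambda=\min\{1/4,\eta/(256p)\}$. Then $J\setminus D$ contains a set of at most $\eta/(4b)+1$ indices whose leverages total more than $\lambda$. Applying (\ref{rev}) to the fraction of this total carried by the indices with $\ep_i^2\ge1$, we get
\[
E\,2^{-\nu(J,\kappa\lambda/2)}\ge(\kappa/4)\,e^{-\eta/(4b)} .
\]
By Step 1, such windows contribute a finite amount to (\ref{div}), and we discard them. In those that remain, $\sum_Dv_i^2\ge1/2$, because $v_i^2\le h_{in}$.

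{\it Step 4: change of measure.} Choose a bounded $\psi$ with $E\psi(\ep_1)=0$ and $E\ep_1\psi(\ep_1)=1$, for instance a multiple of the centered sign function. Fix $\gamma>0$ with $\gamma^2\|\psi\|_\infty^2\le\min(1,\eta/4)$. In the $k$th window, put $\mu_i=\gamma v_i/\sqrt b$ on $D$ and $\mu_i=0$ elsewhere. Then $|\mu_i|\le\gamma$, so
\[
\frac{d\tilde P_k}{dP}=\prod_{i\in D}\big(1+\mu_i\psi(\ep_i)\big)
\]
is a probability density. Its second moment is at most $\exp(\|\psi\|_\infty^2\|\mu\|^2)\le e^{\eta/(4b)}$. Under $\tilde P_k$ the errors are independent, with means $\mu_i$ and variances at most $2$. In the rest of the proof, $o(1)$ means convergence to zero in $\tilde P_k$-probability.

Since $\langle v,\mu\rangle\ge\gamma/(2\sqrt b)$ and $b\to0$, (\ref{win}) gives $\Phi_n\ge\gamma/(2\sqrt p)-o(1)$. Let $\Pi'$ be the orthogonal projection onto $H^{1/2}{\cal E}_n$. The vector $\Pi'H^{1/2}(\ep-\mu)$ has second moment at most $2p\bar h_n$. Hence
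\[
\|\Pi'H^{1/2}\ep\|\le\|H^{1/2}\mu\|+o(1)\le\frac\gamma{8\sqrt p}+o(1).
\]
Consequently,
\[
\tr\Omega_n-\tr T_n=\Phi_n^2-2\langle H^{1/2}\ep,H^{1/2}\Pi\ep\rangle
\ge\Phi_n\big(\Phi_n-2\|\Pi'H^{1/2}\ep\|\big)\ge\frac{\gamma^2}{8p}-o(1).
\]
Let ${\cal B}_k$ be the event that the left side exceeds $\gamma^2/(9p)$, so that $\tilde P_k({\cal B}_k)\to1$. Let ${\cal A}_k=\{P({\cal B}_k\mid\ep_i,\,i\in J_k)\ge1/2\}$. This conditional probability is unchanged under $\tilde P_k$, so $\tilde P_k({\cal A}_k)\to1$. By Cauchy--Schwarz,
\[
P({\cal A}_k)\ge\tilde P_k({\cal A}_k)^2\,e^{-\eta/(4b_k)},
\]
which is not summable by (\ref{div}). But $P({\cal B}_k\text{ i.o.})=0$ by Lemma \ref{sep}. This contradicts (\ref{BC}). \qed

\pf{Proof of Theorem \ref{t2}} By Lindeberg's theorem and Lemma \ref{lin}, $V_n^{1/2}(\thn-\theta_0)\Rightarrow{\cal N}_p(0,\Id)$. For unit vectors $u$,
\[
\big|(u^t\Omega_nu)^{1/2}-(u^tT_nu)^{1/2}\big|\le\Phi_n,\qquad
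\max_ih_{in}^{1/2}|e_i|\le\max_ih_{in}^{1/2}|\ep_i|+\Phi_n .
\]
Under Condition C, Lemmas \ref{sl} and \ref{fit} thus give $\Omega_n\to\Id$ and $\max_ih_{in}e_i^2\to0$ a.s. Lemma \ref{clt}, with $\alpha_i=e_iu^tz_i$, shows that a.s.\ $\Xi_n\Rightarrow{\cal N}_p(0,\Id)$. By Lemma \ref{lin}, the same holds for $\tau_n^{-1}V_n^{1/2}(\ths-\thn)$. Weak convergence to this law is uniform over convex sets (Ranga Rao (1962)), and $V_n^{1/2}$ preserves convexity. This proves (ii). Without Condition C, the two lemmas give limits in probability, and the same argument along almost surely convergent subsequences proves (i).

For (iii), suppose that the half-space distance tends to zero with positive probability. At almost every such outcome, each coordinate of $\tau_n^{-1}V_n^{1/2}(\ths-\thn)$ is asymptotically ${\cal N}(0,1)$. Lemma \ref{lin} shows first that $\Xi_n$ is tight, and then that its coordinates have the same limits. By the converse in Lemma \ref{clt}, $\tr\Omega_n\to p$. By (\ref{diag}), changing finitely many errors changes $(\tr\Omega_n)^{1/2}$ by $o(1)$. So $\{\tr\Omega_n\to p\}$ is a tail event, and it has probability one. Lemma \ref{nec} now gives Condition C, a contradiction.

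For (iv), the proof of (ii) used only the partitions of Lemma \ref{frame}, which may be taken dyadic. On $(2^{k-1},2^k]$, the numbers $h_{i,2^k}$ and $2^{-k}|g_i|^2$ agree up to constant factors, and these are absorbed in $\eta$. If the dyadic condition fails, so does Condition C. \qed

\pf{Proof of Theorem \ref{t3}} Taking singletons in (C1) shows that Condition C always implies $N(b)<\infty$ for all $b$. For an interval $I$, write $a_i=h_{i,\max I}\le h_i$, $a=\max_Ia_i$ and $X_i=a_i\ep_i^2$. Then $s(I)\le pa$.

(a) The counting bound gives $N(b)\le Cb^{-r}E|\ep_1|^{2r}$. If $\nu=j$, some $X_i$ exceeds $\eta/j$. So the series in (C1) is at most $\sum_j2^{-j}N(\eta/j)<\infty$. The series in (C2) is at most $\sum_ne^{-\eta/(ph_n)}$, which is finite by the counting bound.

If that bound fails, choose distinct $b_j\le1$ with $b_j^r\#\{n>n_0:h_n>b_j\}\ge2^j$, $j\ge1$. Take $\ep_1$ symmetric, with $P(\ep_1^2=1/b_j)=2^{-j}b_j^r$ and the remaining mass at $0$. Then $E|\ep_1|^{2r}=1$ and $N(1)=\infty$.

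(b) Suppose $N(b)<\infty$ for all $b$, and fix $\eta$. Let $\gamma>0$ be small and put $\beta=\gamma\eta/(4M)$. Intervals with $a=0$ contribute nothing, and all but finitely many others have $\beta/a\ge x_0$. For these put $\Lambda=R(\beta/a)$ and $b=\eta/(4\Lambda)$. Summing over disjoint intervals,
\[
\sum e^{-\Lambda}\le N(\beta/2)<\infty,\qquad\sum P(\max_IX_i>\beta)\le N(\beta)<\infty .
\]
The hypothesis on $R$ gives $\Lambda a\le\gamma\eta R(x_0)/(4x_0)$. For small $\gamma$ it follows that $\eta/s(I)\ge\Lambda$, which proves (C2). It also follows that $b/a\ge x_\gamma:=x_0/(\gamma R(x_0))\ge x_0$.

For (C1), we have $E2^{-\nu}\le e^{-\Lambda}+P(\nu\le2\Lambda)$. If $\nu\le2\Lambda$ and $\max X_i\le\beta$, then
\begin{equation}\label{mid}
\sum_{i\in I}X_i1\{b<X_i\le\beta\}>\eta-2\Lambda b=2\Lambda b .
\end{equation}
On $\{b<X_i\le\beta\}$ we have $x_\gamma<X_i/a\le\min(\ep_i^2,\beta/a)$, and so
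\[
R(\ep_i^2)\ge R(X_i/a)\ge\frac{X_i\Lambda}{M\beta}=\frac{X_i}{\gamma b}.
\]
Using also $1\le a_i\ep_i^2/b$ on this event, we obtain
\[
\sum_{i\in I}E[e^{X_i/b};\,b<X_i\le\beta]\le\frac{4p\Lambda}\eta\,E\big[\ep_1^2e^{\gamma R(\ep_1^2)};\,\ep_1^2>x_\gamma\big].
\]
Since $P(R(\ep_1^2)>t)\le e^{-t}$ and $E|\ep_1|^{2+\delta}<\infty$, H\"older's inequality shows that the last expectation tends to zero with $\gamma$. So the right side is at most $\Lambda$ for small $\gamma$. By the exponential Markov inequality with parameter $1/b$, the event (\ref{mid}) has probability at most $e^{-2\Lambda+\Lambda}$. This proves (C1).

(c) If $\ep_1^2\le K$ and $\nu<\infty$, then $\eta<K\sqrt{\nu s(I)}$ by Cauchy--Schwarz. So (C2) implies (C1). \qed

\pf{Proof of Corollary \ref{c1}} By Theorem \ref{t1} the estimators are localized, so Theorem \ref{t2} applies. Under A, $\Sigma_n(\thn)\to\Sigma_0$ a.s., and sufficiency follows from (ii). For necessity, take for $c$ the $p$ normalized columns of $\Sigma_0^{-1/2}$. Since $\sqrt n\,\Sigma_0^{-1/2}=(\Id+o(1))V_n^{1/2}$, the coordinates of $\tau_n^{-1}V_n^{1/2}(\ths-\thn)$ are a.s.\ asymptotically ${\cal N}(0,1)$. The proof of (iii) then gives Condition C.

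Finally, $h_n\le C|g_n|^2/n$. If $\sum_{i\le n}|g_i|^{2q}=O(n)$ with $q>1$, then summation over dyadic blocks gives
\[
\#\{n>n_0:h_n>b\}\le b^{-1}+Cb^{-q}\sum_{n>1/b}|g_n|^{2q}n^{-q}=O(b^{-1}),
\]
and Theorem \ref{t3}(a) applies with $r=1$. \qed

\end{document}
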